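# On the local quadratic convergence of a Lagrange-Newton method for almost every continuous shift of a parabolic control problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control problems for a scalar semilinear parabolic equation are considered. Distributed and boundary controls take values in compact sets and may enter nonlinearly. The data are smooth in the state, but need not be convex or differentiable in the control. The problem is perturbed by shifting the state and adjoint arguments of its Hamiltonian by a continuous function. For almost every shift, in the sense of prevalence, Pontryagin's system is a $C^2$ equation with finitely many solutions, and an optimal control exists. A Lagrange-Newton method with linear subproblems then converges locally quadratically to each solution, although no second order condition is assumed. The same holds for shifts in parabolic Hölder spaces of exponent at most $1/7$. In contrast, the standard second order sufficient condition fails on an open set of problems. For almost every small shift of these problems, the SQP method can stall arbitrarily close to the optimal control.

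**Key words.** optimal control, semilinear parabolic equation, Lagrange-Newton method, Pontryagin's principle, prevalence, regularization by noise

**AMS subject classifications.** 49M15, 49K20, 49J20, 49K40

## 1. Introduction

We study Newton methods for semilinear parabolic control problems in which the controls appear nonlinearly. For this class, Tröltzsch [19] proved local quadratic convergence of the Lagrange-Newton-SQP method. He assumed a second order sufficient condition (SSC) and an initial control uniformly close to the reference control. The subproblems were confined to an $L^\infty$-neighbourhood of that control.

These requirements have since been relaxed for objectives with a Tikhonov term. Hoppe and Neitzel [12] weakened the localization. Casas and Mateos [3] used no-gap conditions, strict complementarity, and starting points close in $L^2$. For control-affine problems we refer to the stability theory in [6] and to the Newton method of D. and G. Wachsmuth [21], which rests on a transversal switching function. Each of these results places hypotheses on the unknown solution. Descent methods based on Pontryagin's principle, such as [20], allow nonconvex control costs but are not Newton methods.

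In finite dimensions, such hypotheses are justified by a theorem of Spingarn and Rockafellar [18]: they hold for almost every perturbation of the problem. We ask whether fast convergence is typical for parabolic problems with nonlinear controls as well.

For the SQP method the answer is negative. There is an open set of data, continuous in $(x,t)$ and of class $C^4$ in the state and the control, for which no optimal control satisfies (SSC). For almost every small shift of such data, the optimal control is a uniform limit of nonoptimal local minimizers at which the SQP method can stall (Theorem 6.2).

Our main result, Theorem 5.4, gives a positive answer for another method. We eliminate the control by minimizing the Hamiltonian globally and apply Newton's method to the remaining system for the state $y$ and the adjoint state $p$. The right-hand side of this system is in general discontinuous. Replace $(y,p)$ in the Hamiltonian by $(y,p)+e(x,t)$. Under (A1)–(A3) below, for almost every continuous $e$, the system becomes a $C^2$ equation in a Hölder space, and all its solutions are nondegenerate. The method converges quadratically from the state and adjoint state of any sufficiently nearly optimal control. No Legendre-Clebsch condition, assumption on the switching set, or localization of the subproblems is needed.

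The smoothing mechanism is known as regularization by noise. For ordinary differential equations it was developed by Catellier and Gubinelli [4] and Harang and Perkowski [10], and in terms of prevalence by Galeati and Gubinelli [7]. We give a direct proof of a version for forward-backward parabolic systems with boundary terms. The subsequent transversality arguments follow Smale [17] and Chow, Mallet-Paret and Yorke [5]. Elimination of the control and smoothing of the Hamiltonian are established devices, see [16] and [2]. Generic existence of optimal controls, in the sense of Baire category, was treated in [14].

The main theorem makes no assertion about a prescribed shift such as $e=0$, and its constants depend on $e$. Some roughness of the shifts is necessary, as the last remark of section 5 shows. Discretization is not discussed.

Section 2 contains the parabolic estimates, and section 3 introduces the problem and the method. Differentiability is proved in section 4 and convergence in section 5. Section 6 deals with the SQP method.

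## 2. The equation of state

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded domain with boundary $\Gamma$, and let $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. To treat both controls at once, we put $X=Q\cup\Sigma$ and $\xi=(x,t)$. The measure $d\xi$ is $dx\,dt$ on $Q$ and $dS\,dt$ on $\Sigma$, and $|I|$ is the measure of $I\subset X$.

For a function $F$ on $X$, the notation $\mathcal Ly=F$ means
$$y_t+Ay=F\ \text{ in }Q,\qquad \partial_\nu y=F\ \text{ on }\Sigma$$
in the weak sense, where $\partial_\nu$ is the conormal derivative. The equation $\mathcal L^*p=F$ is defined in the same way with $-p_t$. The state equation is
$$\mathcal Ly+d(\xi,y,v)=0,\qquad y(0)=y_0. \tag{2.1}$$
Thus $v|_Q$ is the distributed control and $v|_\Sigma$ the boundary control. A measurable $v$ is *admissible* if $v(\xi)\in K(\xi)$ almost everywhere.

**(A1)** For some $\lambda\in(0,1)$, $\Gamma$ is of class $C^{2,\lambda}$ and $Ay=-\operatorname{div}(\mathcal A\nabla y)$, where $\mathcal A\in C^{1,\lambda}(\overline\Omega)^{N\times N}$ is symmetric and uniformly positive definite. The function $y_0$ is Lipschitz.

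**(A2)** $K$ is a measurable multifunction whose values are nonempty compact subsets of a compact set $K_0\subset\mathbb R^l$. The functions $d,d_y,d_{yy}$ are measurable in $\xi$, continuous in $(y,v)$, and bounded on $X\times[-R,R]\times K_0$ for each $R$. Moreover, $d_y\ge c_0$ for some $c_0\le0$.

We use the parabolic distance $\operatorname{dist}(\xi,\xi')=|x-x'|+|t-t'|^{1/2}$. The associated Hölder spaces on $\overline Q$ are denoted by $C^\alpha$, with $C^0=C(\overline Q)$. Throughout, $c$ is a generic positive constant, and
$$\beta=0.6,\qquad\gamma=0.61.$$
Part (i) of the following theorem is taken from [15], see also [19, section 2]. For part (ii) we refer to [8].

**THEOREM 2.1.** *Let (A1) hold.*

*(i) Let $g(\xi,z)$ be measurable in $\xi$ and $C^1$ in $z$. Suppose that $g,g_z$ are bounded for bounded $z$ and that $g_z\ge c_0$. For $z_0\in C(\overline\Omega)$, the problem $\mathcal Lz+g(\xi,z)=0$, $z(0)=z_0$, has a unique weak solution in $L^2(0,T;H^1(\Omega))\cap C^0$. It satisfies*
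$$\|z\|_\infty\le c\,(\|g(\cdot,0)\|_\infty+\|z_0\|_\infty),$$
*where $c$ depends on $g$ only through $c_0$.*

*(ii) For $F\in L^\infty(X)$, the solution of $\mathcal Lz=F$, $z(0)=z_0$, is $S_0z_0+SF$, where*
$$S_0z_0(\xi)=\int_\Omega G(t,x,x')z_0(x')\,dx',\qquad SF(\xi)=\int_XG(t-t',x,x')F(\xi')\,d\xi'.$$
*The kernel is symmetric in $x,x'$ and vanishes for $t\le0$. For $0<t\le T$ it satisfies*
$$|G|+t^{1/2}|\nabla_xG|+t|G_t|\le c\,t^{-N/2}\exp\bigl(-|x-x'|^2/(ct)\bigr). \tag{2.2}$$

The corresponding operators for the backward equation are denoted by $S_T$ and $S^*$.

Put $\kappa=N+2$ on $Q$ and $\kappa=N+1$ on $\Sigma$. In each of these sets, a relative parabolic ball of radius $\ell\le1$ has measure comparable to $\ell^\kappa$. For $\ell\le1/2$, choose a maximal $\ell$-separated subset of each set, and assign every point to a nearest centre in the same set. This partitions $X$ into *$\ell$-cells* $I$ with diameter at most $2\ell$ and $|I|\ge c\ell^\kappa$. The mean value of $F$ over $I$ is written $[F]_I$.

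**LEMMA 2.2.** *The operators $S,S^*:L^\infty(X)\to C^\gamma$ and $S_0,S_T:C^{0,\gamma}(\overline\Omega)\to C^\gamma$ are bounded. For $0<\ell\le1/2$,*
$$\|SF\|_{C^\gamma}+\|S^*F\|_{C^\gamma}\le c\max_I|[F]_I|+c\,\ell^{1-\gamma}|\log\ell|\,\|F\|_\infty, \tag{2.3}$$
*where $I$ runs through the $\ell$-cells.*

*Proof.* By time reversal it suffices to consider $S$ and $S_0$. Let $s=\operatorname{dist}(\xi,\xi')$. By (2.2), the kernel of $S$, its space derivatives and its time derivatives are bounded by $cs^{-N}$, $cs^{-N-1}$ and $cs^{-N-2}$, respectively. Any two points of $\overline\Omega$ are joined in $\overline\Omega$ by a path of length comparable to their distance. Hence there is $c_1$ such that, for $s\ge c_1\ell$, moving either argument by at most $2\ell$ changes the kernel by at most $c\ell s^{-N-1}$.

Balls of radius $s$ in $X$ have measure at most $cs^{N+1}$. Therefore
$$\int_{s\le(c_1+2)\ell}s^{-N}d\xi'+\int_{s\ge c_1\ell}\ell s^{-N-1}d\xi'\le c\,\ell|\log\ell|. \tag{2.4}$$
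It follows that $SF$ changes by at most $c\ell|\log\ell|\,\|F\|_\infty$ over distance $\ell$. In particular, $S$ is bounded.

Suppose that all cell means of $F$ vanish. On each cell contained in $\{s\ge c_1\ell\}$, subtract from the kernel its value at one point of the cell. Then (2.4) gives $\|SF\|_\infty\le c\ell|\log\ell|\,\|F\|_\infty$. We use this bound for distances above $\ell$, and the modulus of continuity for smaller distances, to obtain (2.3). For general $F$, split off the cell means and use the boundedness of $S$.

Finally, $\int_\Omega G\,dx'=1$. For $\|z_0\|_{C^{0,\gamma}}\le1$, (2.2) thus gives $|\nabla S_0z_0|\le ct^{(\gamma-1)/2}$ and $|\partial_tS_0z_0|\le ct^{\gamma/2-1}$. These bounds imply the assertion on $S_0$. □

## 3. Optimal control problem and Lagrange-Newton method

The objective is built from functions $f$ and $\varphi$ with the following properties.

**(A3)** $f(\xi,y,v)$ has the measurability, smoothness and boundedness properties required of $d$ in (A2). The functions $\partial_y^k\varphi(x,y)$, $0\le k\le4$, are locally Lipschitz on $\overline\Omega\times\mathbb R$.

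A *shift* is a function $e=(e_1,e_2)\in(C^0)^2$. Problem $(\mathrm P_e)$ is to minimize
$$J_e(v)=\int_\Omega\varphi(x,y(x,T))\,dx+\int_X\{f(\xi,y+e_1,v)-e_2\,d(\xi,y+e_1,v)\}\,d\xi$$
over the admissible controls, subject to
$$\mathcal Ly+d(\xi,y+e_1,v)=0,\qquad y(0)=y_0.$$
For $e=0$ and intervals $K(\xi)$, this is a problem of the form studied in [19]. In a heating process, $e_1$ is a temperature offset and $e_2$ a price for the supplied heat.

Put $w=(y,p)$ and define
$$H(\xi,w,v)=f(\xi,y,v)-p\,d(\xi,y,v),\qquad \mathcal H(\xi,w)=\min_{v\in K(\xi)}H(\xi,w,v).$$
Let $M(\xi,w)$ be the set of minimizers. The Hamiltonian of $(\mathrm P_e)$ is $H(\xi,w+e,v)$.

We work in the closure $Z$ of the pairs of polynomials in $(C^\beta)^2$. This space is separable, and $(C^\gamma)^2$ is compactly embedded in it.

A *relaxed control* is a measurable family $\mu=(\mu_\xi)$ of probability measures on the sets $K(\xi)$. Relaxed controls form a weak-* sequentially compact subset of $L^1(X;C(K_0))^*$, see [22]. We write $\langle\mu,\cdot\rangle$ for integration in $v$. The state and the cost of $\mu$ are obtained by integrating $d$ and $f$ in this way. The pair $w_\mu=(y,p)$ of state and adjoint state is determined by
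$$\begin{aligned}\mathcal Ly&=\langle\mu,H_p(\xi,w+e,\cdot)\rangle,& y(0)&=y_0,\\ \mathcal L^*p&=\langle\mu,H_y(\xi,w+e,\cdot)\rangle,& p(T)&=\varphi_y(\cdot,y(T)).\end{aligned} \tag{3.1}$$
We call $w_\mu$ an *extremal* if $\mu$ satisfies Pontryagin's minimum condition
$$\operatorname{supp}\mu_\xi\subset M(\xi,w_\mu(\xi)+e(\xi))\quad\text{a.e. on }X. \tag{3.2}$$

**LEMMA 3.1.** *The map $\mu\mapsto(w_\mu,J_e(\mu))\in Z\times\mathbb R$ is sequentially continuous. An optimal relaxed control exists, and each one satisfies (3.2). On bounded sets of shifts, $|J_e(\mu)-J_{e'}(\mu)|\le c\|e-e'\|_\infty$ uniformly in $\mu$.*

*Proof.* By Theorem 2.1 and Lemma 2.2, the pairs $w_\mu$ are bounded in $(C^\gamma)^2$, hence precompact in $Z$. Uniform convergence allows us to pass to the limit in (3.1) and in the cost. This proves continuity and existence. The last assertion follows from Theorem 2.1(i), applied to the difference of two states.

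Let $\mu$ be optimal and put $\mu_s=\mu+s(\mu'-\mu)$. The state changes by $O(s)$ in $C^0$. Testing the equation for this change with $p$ gives
$$J_e(\mu_s)-J_e(\mu)=s\int_X\langle\mu'-\mu,H(\xi,w_\mu+e,\cdot)\rangle\,d\xi+O(s^2).$$
Take for $\mu'$ a measurable selection of $M(\cdot,w_\mu+e)$. Then (3.2) follows. □

In what follows, derivatives and convolutions of $\mathcal H$ refer to $w\in\mathbb R^2$. On bounded sets, $\mathcal H$ is Lipschitz and semiconcave, uniformly in $\xi$. By Danskin's formula,
$$\mathcal H'(\xi,w;z)=\min_{v\in M(\xi,w)}\nabla_wH(\xi,w,v)\cdot z. \tag{3.3}$$
We call $(\xi,w)$ a *kink* if $\nabla_wH$ is not constant on $M(\xi,w)$. At all other points, $\nabla\mathcal H$ exists and equals this constant. Since $M(\xi,\cdot)$ is upper semicontinuous, $\nabla\mathcal H(\xi,\cdot)$ is continuous relative to the set of these points.

Suppose that $(\xi,w(\xi)+e(\xi))$ is a kink only for $\xi$ in a null set. With $\mathbf S(F_1,F_2)=(SF_2,S^*F_1)$, we define
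$$\mathcal N_e(w)=\mathbf S\,\nabla\mathcal H(\cdot,w+e),\qquad \mathcal T_e(w)=\Pi(\mathcal N_e(w)),$$
where
$$\Pi(z_1,z_2)=\bigl(\hat y,\ z_2+S_T\varphi_y(\cdot,\hat y(T))\bigr),\qquad \hat y=S_0y_0+z_1.$$
By (A3), Taylor's formula and Lemma 2.2, $\Pi$ is a $C^2$ map of $(C^\gamma)^2$ into itself. It is bounded on bounded sets, together with its first two derivatives. Notice also that
$$\mathcal T_{e+\zeta}(w)=\mathcal T_e(w+\zeta)\qquad(\zeta\in Z). \tag{3.4}$$

**LEMMA 3.2.** *Let $w\in Z$, and suppose that $\mathcal T_e(w)$ is defined.*

*(i) $w$ is an extremal if and only if $w=\mathcal T_e(w)$. In this case every measurable selection $v$ of $M(\cdot,w+e)$ has $w_v=w$. Moreover, $J_e(v)=J_e(\mu)$ for each $\mu$ that satisfies (3.2) and $w_\mu=w$.*

*(ii) If $w=\tau\mathcal T_e(w)$ with $0\le\tau\le1$, then $\|w\|_{C^\gamma}$ is bounded in terms of the data and a bound for $\|e\|_\infty$.*

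*Proof.* Almost everywhere, $H$, $H_y$ and $H_p=-d$ are constant on $M(\xi,w+e)$. The same is then true of the cost integrand $H(\xi,w+e,v)+p\,d(\xi,y+e_1,v)$. This gives (i).

In (ii), a measurable selection $v$ satisfies $\mathcal Ly+\tau d(\xi,y+e_1,v)=0$ and $y(0)=\tau y_0$. Theorem 2.1(i) bounds $y$, and hence $\hat y$. It then bounds $p$, because
$$\mathcal L^*p+\tau d_y\,(p+e_2)=\tau f_y,\qquad p(T)=\tau\varphi_y(\cdot,\hat y(T)).$$
Lemma 2.2 completes the proof. □

We can now describe the method. Fix a smooth, even probability density $\rho$ supported in the unit disc. Put $\rho_\sigma=\sigma^{-2}\rho(\cdot/\sigma)$ and $\mathcal H^\sigma=\mathcal H*\rho_\sigma$.

Given $w_n=(y_n,p_n)$, compute $(\hat y_n,\hat p_n)=\mathcal T_e(w_n)$, and stop if this pair equals $w_n$. Otherwise choose any $0<\sigma\le\|w_n-\mathcal T_e(w_n)\|_Z$, and let $w_{n+1}=(y,p)$ solve
$$\begin{aligned}\mathcal Ly&=\mathcal H_p+\mathcal H^\sigma_{py}(y-y_n)+\mathcal H^\sigma_{pp}(p-p_n),& y(0)&=y_0,\\ \mathcal L^*p&=\mathcal H_y+\mathcal H^\sigma_{yy}(y-y_n)+\mathcal H^\sigma_{yp}(p-p_n),& p(T)&=\varphi_y+\varphi_{yy}\,(y-\hat y_n)(T).\end{aligned} \tag{LN}$$
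Here the Hamiltonians are evaluated at $(\xi,w_n+e)$, and the derivatives of $\varphi$ at $\hat y_n(T)$. The control $v_n$ is any measurable selection of $M(\cdot,w_n+e)$.

System (LN) is linear, with bounded coefficients and no inequality constraints. Only the Hessian is mollified, so the equation being solved is unchanged.

## 4. Differentiability of the Pontryagin system

We shall approximate $\nabla\mathcal H$ by smooth functions and ask that the successive corrections nearly cancel on small cells. The scales are
$$\varepsilon_j=2^{-j},\qquad a_j=\varepsilon_j^{0.98},\qquad \ell_j=\varepsilon_j^{5.3},\qquad r_j=\varepsilon_j^{6.8}\qquad(j\ge1).$$
Here $\varepsilon_j$ is the smoothing radius and $\ell_j$ the cell size. The numbers $a_j$ and $r_j$ will be the amplitude and the correlation length of a random shift.

Choose $\chi\in C_c^\infty(\mathbb R^2)$ with integral one and vanishing moments of orders $1,\dots,100$. Put
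$$\mathcal H_j=\mathcal H*\chi_{\varepsilon_j},\qquad B_j=\nabla\mathcal H_{j+1}-\nabla\mathcal H_j.$$
Since $\nabla\mathcal H$ is locally bounded, we have for bounded $w$
$$|D^kB_j(\xi,w)|\le c\,\varepsilon_j^{-k}\qquad(0\le k\le3). \tag{4.1}$$

For $R,L\in\mathbb N$, let $\mathcal E(R,L)$ be the set of shifts with $\|e\|_\infty\le L$ such that
$$\bigl|[D^kB_j(\cdot,w+e)]_I\bigr|\le L\,\varepsilon_j^{0.05} \tag{4.2}$$
for all $j$, all $\ell_j$-cells $I$, all $k\le2$, and all $\|w\|_Z\le R$. This set is closed in $(C^0)^2$. We call a shift *averaging* if it belongs to
$$\mathcal E=\bigcap_R\bigcup_L\mathcal E(R,L).$$
The set $\mathcal E$ is Borel, and $\mathcal E+Z=\mathcal E$.

**THEOREM 4.1.** *Assume (A1)–(A3) and let $e\in\mathcal E(R,L)$. Then $\mathcal N_e$ and $\mathcal T_e$ are defined on the ball $\|w\|_Z<R$ and are $C^2$ maps into $(C^\gamma)^2$. They and their first two derivatives are bounded there by $c(R,L)$, and they depend continuously on $(e,w)$ for $e\in\mathcal E(R,L)$. On this ball,*
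$$\|\nabla\mathcal H(\cdot,w+e)-\nabla\mathcal H(\cdot,w'+e)\|_{L^1(X)}\le c(R,L)\,\|w-w'\|_\infty. \tag{4.3}$$

*Proof.* We first exclude kinks. Fix $w$ in the ball, and for small $z\in\mathbb R^2$ put
$$\Psi(z)=\int_X\mathcal H(\xi,w+e+z)\,d\xi.$$
Define $\Psi_j$ in the same way with $\mathcal H_j$. Then $\Psi_j\to\Psi$ uniformly. Summing (4.2) over the cells shows that the first and second derivatives of $\Psi_{j+1}-\Psi_j$ are $O(\varepsilon_j^{0.05})$. Hence $\Psi$ is $C^2$ near zero, and $|D^2\Psi|\le c(R,L)$. Dominated convergence gives
$$\int_X\{\mathcal H'(\xi,w+e;z)+\mathcal H'(\xi,w+e;-z)\}\,d\xi=0.$$
By (3.3), the integrand is minus the oscillation of $\nabla_wH\cdot z$ on $M(\xi,w+e)$. Taking the two coordinate vectors for $z$, we see that kinks occur only on a null set.

Next consider $\mathcal N_{e,j}(w)=\mathbf S\nabla\mathcal H_j(\cdot,w+e)$. These maps are smooth from $Z$ to $(C^\gamma)^2$, and their derivatives are continuous in $(e,w)$. For $k\le2$ and $\|h_i\|_Z\le1$, we have
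$$D^k(\mathcal N_{e,j+1}-\mathcal N_{e,j})(w)[h_1,\dots,h_k]=\mathbf SF,\qquad F=D^kB_j(\cdot,w+e)[h_1,\dots,h_k].$$
By (4.1), $\|F\|_\infty\le c\varepsilon_j^{-2}$. On a cell $I$, replace each $h_i$ by its value at one point. Then (4.2) gives
$$|[F]_I|\le c\,\varepsilon_j^{0.05}+c\,\varepsilon_j^{-2}\ell_j^\beta\le c\,\varepsilon_j^{0.05}.$$
Since $\varepsilon_j^{-2}\ell_j^{1-\gamma}=\varepsilon_j^{0.067}$, Lemma 2.2 yields $\|\mathbf SF\|_{C^\gamma}\le c\,\varepsilon_j^{0.05}$.

These bounds are summable. Thus $\mathcal N_{e,j}$ converges together with two derivatives, uniformly in $w$ and in $e\in\mathcal E(R,L)$. Away from kinks, $\nabla\mathcal H_j\to\nabla\mathcal H$ pointwise and boundedly, so the limit is $\mathcal N_e$. The assertions on $\mathcal T_e$ follow by composition with $\Pi$.

Finally, semiconcavity bounds the matrices $D^2\mathcal H^\sigma(\xi,w+e)$ from above, uniformly for small $\sigma$. Their integral over $X$ is $(D^2\Psi*\rho_\sigma)(0)$, which is bounded. Hence they are bounded in $L^1(X)$. Integrating along the segment from $w$ to $w'$ and letting $\sigma\to0$, we obtain (4.3). □

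To construct averaging shifts, choose $\psi\in C_c^\infty((-1,2)^{N+1})$ with $\psi=1$ on $[0,1]^{N+1}$. Let $\omega_{j,i}$ be independent random vectors in $\mathbb R^2$ with density $\rho$, where $i=(i',i_0)\in\mathbb Z^N\times\mathbb Z$. Define
$$\eta_j(x,t)=a_j\sum_i\omega_{j,i}\,\psi\bigl(x/r_j-i',\,t/r_j^2-i_0\bigr),\qquad \eta=\sum_{j\ge1}\eta_j.$$
We have $\|\eta_j\|_{C^{1/7}}\le c\,a_jr_j^{-1/7}$. Since $0.98>6.8/7$, the series converges in $(C^{1/7})^2$, uniformly with respect to the coefficients.

**THEOREM 4.2.** *Assume (A1)–(A3). For every shift $e^*$, the shift $e^*+\eta$ is averaging with probability one.*

*Proof.* Fix $R$, $j$, $k\le2$, an $\ell_j$-cell $I$, and a point $z\in\ell_j\mathbb Z^2$ with $|z|\le R+1$. Let $F$ be one component of $D^kB_j(\cdot,z+e^*+\eta)$. We condition on all $\eta_m$ with $m\ne j$. These are uniformly bounded in sum, so the constants below do not depend on them.

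We first estimate the mean. For fixed $\xi$, one of the functions $\psi$ in the definition of $\eta_j$ equals one at $\xi$. Integrate with respect to its coefficient first. This shows that $\mathbb EF(\xi)$ is an average of values of a component of
$$D^kg*(\chi_{\varepsilon_{j+1}}-\chi_{\varepsilon_j}),\qquad g=\nabla\mathcal H(\xi,\cdot)*\rho_{a_j}.$$
The difference of the two kernels annihilates polynomials of degree at most $100$. Taylor's formula therefore gives
$$|\mathbb EF(\xi)|\le c\,\varepsilon_j^{101}a_j^{-103}=c\,\varepsilon_j^{0.06}. \tag{4.4}$$

To estimate the fluctuation, let $P_i$ be the boxes of the grid with spatial side $r_j$ and temporal side $r_j^2$. Put $Y_i=\int_{I\cap P_i}F\,d\xi$. This variable depends only on the coefficients $\omega_{j,m}$ with $|m-i|_\infty\le1$. The residue classes of $i$ modulo $3$ thus split the $Y_i$ into $3^{N+1}$ families of independent variables. Moreover,
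$$|Y_i|\le b_i:=c\,\varepsilon_j^{-2}|I\cap P_i|,\qquad \sum_ib_i^2\le c\,\varepsilon_j^{-4}r_j^\kappa|I|.$$
By Hoeffding's inequality [11], the sum over one family deviates from its mean by more than $s$ with probability at most $2\exp(-s^2/(2\sum b_i^2))$. We have $|I|\ge c\ell_j^\kappa$, $\ell_j/r_j=\varepsilon_j^{-1.5}$ and $\kappa\ge3$. Consequently,
$$\mathbb P\bigl(|[F-\mathbb EF]_I|>\varepsilon_j^{0.05}\bigr)\le c\exp\bigl(-\varepsilon_j^{4.1-1.5\kappa}/c\bigr)\le c\exp\bigl(-\varepsilon_j^{-0.4}/c\bigr). \tag{4.5}$$

The number of choices of $k,I,z$ and the component grows only like a power of $1/\varepsilon_j$. By (4.4), (4.5) and the Borel-Cantelli lemma, almost surely $|[F]_I|\le c\,\varepsilon_j^{0.05}$ holds for all these choices and all large $j$.

Now let $\|w\|_Z\le R$. On each cell, $w$ differs from one of the lattice points $z$ by at most $c\ell_j^\beta$. By (4.1), replacing $z$ by $w$ causes an error of at most $c\,\varepsilon_j^{-3}\ell_j^\beta=c\,\varepsilon_j^{0.18}$. This proves (4.2) for large $j$, simultaneously for all such $w$. The remaining $j$ are covered by enlarging $L$. Finally, we intersect the resulting events over $R\in\mathbb N$. □

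## 5. Nondegeneracy and quadratic convergence

A Borel subset of a Banach space is *prevalent* if some compactly supported probability measure gives full measure to each of its translates [13]. A property holds for *almost every* element if it holds on a prevalent set. Prevalent sets are dense. In finite dimensions they are the Borel sets of full Lebesgue measure.

Let $\zeta_1,\zeta_2,\dots$ be the pairs $(\pi,0)$ and $(0,\pi)$, where $\pi$ runs through the monomials in $(x,t)$, scaled so that $\|\zeta_i\|_Z=2^{-i}$. Put
$$\zeta=\sum_is_i\zeta_i,$$
where the $s_i$ are uniformly distributed on $[-1,1]$ and independent of each other and of $\eta$. The law of $\eta+\zeta$ has compact support in $(C^\alpha)^2$ for $0\le\alpha\le1/7$. We use this law to establish prevalence.

**LEMMA 5.1.** *Let $e$ be averaging. With probability one, $\zeta$ is a regular value of both maps*
$$w\mapsto w-\mathcal T_e(w)\ \text{ on }Z,\qquad (w,\tau)\mapsto w-\tau\mathcal T_e(w)\ \text{ on }Z\times\mathbb R.$$

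*Proof.* Let $\mathcal G$ be one of these maps. By Theorem 4.1 and the compact embedding of $(C^\gamma)^2$ into $Z$, it is a $C^2$ Fredholm map of index $\iota=0$ or $\iota=1$. It is also proper on closed bounded sets.

The $\zeta_i$ span a dense subspace of $Z$. Every point therefore has an open neighbourhood $U$ and an integer $m$ such that
$$\operatorname{ran}\mathcal G'(u)+\operatorname{span}\{\zeta_1,\dots,\zeta_m\}=Z\qquad(u\in U). \tag{5.1}$$
Fix the $s_i$ with $i>m$. By (5.1), the solutions $(u,s_1,\dots,s_m)\in U\times\mathbb R^m$ of $\mathcal G(u)=\sum_is_i\zeta_i$ form a $C^2$ manifold of dimension $m+\iota$. By Sard's theorem, almost every point of $\mathbb R^m$ is a regular value of its projection onto $\mathbb R^m$.

At a regular point of this projection, $\zeta_1,\dots,\zeta_m$ lie in the range of $\mathcal G'(u)$. Hence $\mathcal G'(u)$ is onto, again by (5.1). The critical values attained on a closed ball in $U$ form a closed set, and by Fubini's theorem this set has probability zero. Countably many such balls cover the domain. □

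For an averaging shift $e$, put
$$\mathcal C_e=\{(w,\tau)\in Z\times[0,1]:\ w=\tau\mathcal T_e(w)\}.$$
By Lemma 3.2(ii), this set is compact. We call $e$ *regular* if the derivative of $w-\tau\mathcal T_e(w)$ with respect to $(w,\tau)$ is onto at every point of $\mathcal C_e$, and $\mathrm{Id}-\mathcal T_e'(w)$ is onto at every extremal.

**LEMMA 5.2.** *The regular shifts form a Borel subset of $(C^0)^2$. For every shift $e^*$, the shift $e^*+\eta+\zeta$ is regular with probability one.*

*Proof.* Given $m\in\mathbb N$, choose $R$ by Lemma 3.2(ii) so that $\|w\|_Z\le R-1$ whenever $w=\tau\mathcal T_e(w)$, $0\le\tau\le1$, and $\|e\|_\infty\le m$. Consider the shifts in $\mathcal E(R,L)$ with $\|e\|_\infty\le m$ for which one of the two surjectivity conditions fails.

This set is closed. Indeed, along a convergent sequence of such shifts, the points of failure have a convergent subsequence. Theorem 4.1 allows us to pass to the limit, and a limit of non-surjective operators is not surjective. The regular shifts are obtained from $\mathcal E$ by removing these countably many closed sets.

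By Theorem 4.2, $e^0=e^*+\eta$ is almost surely averaging. By (3.4), the equation $w=\tau\mathcal T_{e^0+\zeta}(w)$ is equivalent to
$$w'-\tau\mathcal T_{e^0}(w')=\zeta,\qquad w'=w+\zeta.$$
Lemma 5.1 and Fubini's theorem give the assertion. □

**LEMMA 5.3.** *There is a Borel set of shifts that contains $e^*+\eta+\zeta$ with probability one for every $e^*$, and on which the following holds. All optimal relaxed controls $\mu$ have the same state $y$ and the same function $\langle\mu,d(\xi,y+e_1,\cdot)\rangle$.*

*Proof.* The relaxed optimal value $V(e)$ is continuous by Lemma 3.1. For $\zeta_i=(0,\pi)$,
$$J_{e+s\zeta_i}(\mu)=J_e(\mu)-s\int_X\pi\,\langle\mu,d\rangle\,d\xi.$$
Hence $s\mapsto V(e+s\zeta_i)$ is concave, and so differentiable outside a countable set. Take the Borel set of those $e$ for which all these functions are differentiable at $s=0$. Integration with respect to $s_i$ shows that it has probability one.

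For such $e$, the derivative equals $-\int_X\pi\langle\mu,d\rangle\,d\xi$ for every optimal $\mu$. The measures $\langle\mu,d\rangle\,d\xi$ on $\overline Q$ thus have the same moments and coincide. They determine the state. □

We arrive at the main result.

**THEOREM 5.4.** *Assume (A1)–(A3) and let $0\le\alpha\le1/7$. For almost every $e\in(C^\alpha)^2$ the following statements hold.*

*(i) $\mathcal T_e$ is a $C^2$ map defined on all of $Z$. Problem $(\mathrm P_e)$ has a finite, odd number of extremals, and $\mathrm{Id}-\mathcal T_e'(\bar w)$ is invertible at each extremal $\bar w$.*

*(ii) $(\mathrm P_e)$ has an ordinary optimal control, and the optimal state is unique. If $d(\xi,y,\cdot)$ is always injective on $K(\xi)$, then the optimal control is unique, even among relaxed controls.*

*(iii) There are $r_{\mathcal N},c_{\mathcal N}>0$, depending on $e$, with the following property. Let $\bar w=(\bar y,\bar p)$ be an extremal and $\|w_1-\bar w\|_Z\le r_{\mathcal N}$. Then each system (LN) has a unique solution in $Z$, the iterates converge to $\bar w$ or stop there, and*
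$$\|w_{n+1}-\bar w\|_Z\le c_{\mathcal N}\|w_n-\bar w\|_Z^2. \tag{5.2}$$
*For every measurable selection $\bar v$ of $M(\cdot,\bar w+e)$,*
$$\|d(\cdot,y_n+e_1,v_n)-d(\cdot,\bar y+e_1,\bar v)\|_{L^1(X)}\le c_{\mathcal N}\|w_n-\bar w\|_Z. \tag{5.3}$$

*(iv) There is $\delta>0$, depending on $e$, with the following property. If $v$ is admissible and $J_e(v)\le\min J_e+\delta$, then (iii) applies to $w_1=w_v$, and the limit belongs to an optimal control.*

*(v) $\mathcal C_e$ contains a $C^2$ arc joining $(0,0)$ to a point $(\bar w,1)$, where $\bar w$ is an extremal.*

*Proof.* By Lemmas 5.2 and 5.3, we may assume that $e$ is regular and has the property in Lemma 5.3. Theorem 4.1 gives the smoothness of $\mathcal T_e$. At an extremal, $\mathrm{Id}-\mathcal T_e'(\bar w)$ is surjective and has index zero, so it is invertible.

The implicit function theorem shows that $\mathcal C_e$ is a compact one-dimensional $C^2$ manifold. Its boundary consists of $(0,0)$ and the points $(\bar w,1)$ with $\bar w$ an extremal. Such a manifold is a finite union of circles and arcs. This proves (i) and (v).

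By Lemmas 3.1 and 3.2(i), an ordinary control attains the relaxed minimum. Lemma 5.3 gives uniqueness of the state. If $d$ is injective in $v$, then $M$ is a singleton away from kinks. Every optimal relaxed control is then ordinary, and Lemma 5.3 determines it. This proves (ii).

For (iii), put $\mathcal F=\mathrm{Id}-\mathcal T_e$ and $\mathcal N_e^\sigma(w)=\mathbf S\nabla\mathcal H^\sigma(\cdot,w+e)$. System (LN) reads
$$\Lambda_n(w_{n+1}-w_n)=-\mathcal F(w_n),\qquad \Lambda_n=\mathrm{Id}-\Pi'(\mathcal N_e(w_n))\,(\mathcal N_e^\sigma)'(w_n).$$
By Fubini's theorem,
$$\mathcal N_e^\sigma(w)=\int_{\mathbb R^2}\mathcal N_e(w-\sigma z)\rho(z)\,dz.$$
Theorem 4.1 and the choice of $\sigma$ therefore give, near $\bar w$,
$$\|\Lambda_n-\mathcal F'(w_n)\|\le c\,\sigma\le c\,\|w_n-\bar w\|_Z.$$
Thus $\Lambda_n$ has a uniformly bounded inverse near $\bar w$, and
$$w_{n+1}-\bar w=\Lambda_n^{-1}\{\Lambda_n(w_n-\bar w)-\mathcal F(w_n)\}=O(\|w_n-\bar w\|_Z^2).$$
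For small $r_{\mathcal N}$, induction gives (5.2) and convergence. Since $H_p=-d$, estimate (5.3) follows from (4.3).

Suppose that (iv) is false. Then there is a minimizing sequence whose pairs $w_v$ have distance greater than $r_{\mathcal N}$ from every extremal belonging to an optimal control. A subsequence converges to an optimal relaxed control. This contradicts Lemmas 3.1 and 3.2(i). □

If $|d(\xi,y,v)-d(\xi,y,v')|\ge c|v-v'|$, then (5.2) and (5.3) give r-quadratic convergence of the controls in $L^1(X)$. By Lemma 3.1, an optimal control of $(\mathrm P_e)$ is optimal for $(\mathrm P_0)$ up to $O(\|e\|_\infty)$ as $e\to0$.

*Remark.* We do not claim that the exponent $1/7$ is optimal, but some roughness is needed. Let $A=-\Delta$, $y_0=0$, $\varphi=0$, and $d=f=0$ on $\Sigma$. On $Q$, let $K=[-1,1]$, $d=-v$ and $f=y^2/2-v^2$. For $e\in C_c^4(Q)^2$, integration by parts gives
$$J_e(v)=\tfrac12\|y-\tilde y\|_{L^2(Q)}^2-\|v\|_{L^2(Q)}^2+\text{const},\qquad \tilde y=\partial_te_2+\Delta e_2-e_1.$$
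If $e$ is small in $C^4$, then $\tilde v=\tilde y_t-\Delta\tilde y$ satisfies $|\tilde v|<1$. The infimum is approached by controls with values $\pm1$ that converge weakly to $\tilde v$. It is not attained for any such $e$.

## 6. The SQP method near a cusp

We now show that the SQP method has no counterpart to Theorem 5.4. The obstruction is the cusp of catastrophe theory [1], at which two minima of the Hamiltonian merge.

Let $\Omega=\{|x|<2\}$, $T=1/6$, $A=-\Delta$, $y_0=0$ and $\varphi=0$. On $\Sigma$, put $K=\{0\}$ and $d=f=0$. On $Q$, put $K=[-3,3]$ and consider the model
$$d^*=-v,\qquad f^*=\tfrac12(y-1)^2+\tfrac14v^4+\tfrac12x_1v^2+x_2v.$$
Let $\mathcal U$ be the set of pairs $(d,f)$ that satisfy (A2), (A3) and the following condition. Their derivatives in $(y,v)$ of orders $0,\dots,4$ are continuous on $\overline Q\times\mathbb R\times[-3,3]$, and for $|y|\le1$ they differ from those of $(d^*,f^*)$ by less than $\delta_0$. Here $\delta_0>0$ is a sufficiently small fixed number.

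Small shifts of such data remain in $\mathcal U$. We therefore absorb the shift into the data and write $J$ for the objective.

By the maximum principle, every relaxed control has $|y|<1$ and $|p|<1/2$. In this range, $H_v$ is close in $C^3$ to $v^3+x_1v+x_2+p$. Hence
$$5\le H_{vvvv}\le7,\qquad vH_v>0\ \text{ for }2\le|v|\le3. \tag{6.1}$$
All minimizers of $H$ thus lie in $(-2,2)$, and $H_v$ has at most three zeros, counted with multiplicity. If $H$ has two minimizers, it follows that both satisfy $H_{vv}>0$ and that there is no third.

At a control $\bar v$ satisfying (3.2), no bound is active. Condition (SSC) of [19] then implies that, for some $\delta>0$ and all measurable $u$ with $|u|\le1$,
$$J''(\bar v)[u,u]=\int_Q(H_{yy}z^2+2H_{yv}zu+H_{vv}u^2)\,d\xi\ge\delta\|u\|_{L^2(Q)}^2. \tag{6.2}$$
Here $z$ is the linearized state associated with $u$. At an iterate $(w_v,v)$, the SQP subproblem minimizes $J'(v)u+\frac12J''(v)[u,u]$, where $v+u$ ranges over the admissible set or a localized part of it.

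**LEMMA 6.1.** *Let $(d,f)\in\mathcal U$, let $\bar v$ be admissible, and put $h(\xi,v)=H(\xi,w_{\bar v}(\xi),v)$. For each $\varepsilon\in(0,1/2)$ there is $\xi_\varepsilon\in Q$ such that $h(\xi_\varepsilon,\cdot)$ has exactly two minimizers $v^-<v^+$. They satisfy*
$$(v^+-v^-)^2\le5\varepsilon,\qquad 0<h_{vv}(\xi_\varepsilon,v^\pm)\le18\varepsilon.$$

*Proof.* The function $h_{vvv}(\xi,\cdot)$ has a unique zero $\theta(\xi)=O(\delta_0)$, which is continuous in $\xi$. Define the continuous functions
$$m_1(\xi)=h_{vv}(\xi,\theta(\xi))+\varepsilon,\qquad m_2(\xi)=\min_{\theta(\xi)\le v\le3}h(\xi,v)-\min_{-3\le v\le\theta(\xi)}h(\xi,v).$$
Consider the square $|x_1|,|x_2|\le1$, with the other space coordinates zero and $t=T/2$. We have $m_1=x_1+\varepsilon+O(\delta_0)$, so $m_1$ has opposite signs on the sides $x_1=\pm1$.

For the model Hamiltonian, the reflection $v\mapsto-v$ shows that $m_2$ has the sign of $x_2+p$. By compactness and $|p|\le1/2$, it follows for small $\delta_0$ that $\pm m_2>0$ on the sides $x_2=\pm1$. The Poincaré-Miranda theorem [9] gives a common zero $\xi_\varepsilon$ of $m_1$ and $m_2$.

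At this point $h_{vv}(\theta)=-\varepsilon$, so $\theta$ is not a minimizer. Since $m_2=0$, there are minimizers $v^-<\theta<v^+$. Put $s=v^+-v^-$. By (6.1),
$$0=\int_{v^-}^{v^+}h_{vv}\,dv\ge-\varepsilon s+\tfrac5{24}s^3,\qquad h_{vv}(v^\pm)\le\tfrac72s^2.$$
The estimates follow. □

**THEOREM 6.2.** *(i) For $(d,f)\in\mathcal U$, no control satisfying Pontryagin's minimum condition satisfies (SSC). In particular, no optimal control does.*

*(ii) Consider either the model $(d^*,f^*)$, or any pair in $\mathcal U$ with almost every sufficiently small shift in $(C^\alpha)^2$, $0\le\alpha\le1/7$. Then there is a unique optimal control $\bar v$. Every $L^\infty$-neighbourhood of $\bar v$ contains a nonoptimal $L^\infty$-local minimizer $v$. The constant sequence $(w_v,v)$ is a run of the SQP method, under every localization that admits $v$.*

*Proof.* (i) Let $\bar v$ satisfy (3.2). By Lemma 6.1 and the upper semicontinuity of the minimizers, $h_{vv}(\xi,\bar v(\xi))\le19\varepsilon$ almost everywhere near $\xi_\varepsilon$. Insert in (6.2) the characteristic functions of balls shrinking to $\xi_\varepsilon$. After normalization in $L^2$ they tend weakly to zero, so their linearized states tend strongly to zero. Hence $\delta\le19\varepsilon$ for every $\varepsilon$, which is impossible. Optimal controls satisfy (3.2) by Pontryagin's principle [15].

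(ii) We use two properties.

- **(a)** For every relaxed control $\mu$, the set $M(\xi,w_\mu(\xi))$ is a singleton almost everywhere.
- **(b)** There is exactly one optimal relaxed control, and it is an ordinary control $\bar v$.

For almost every small shift, they follow from Theorems 4.1 and 5.4, because $d$ is injective in $v$.

For the model, two minimizers can occur only where $p=-x_2$. Since $p\in W^{2,1}_{2,\mathrm{loc}}(Q)$, we have $-p_t-\Delta p=0$ almost everywhere on that set. But $-p_t-\Delta p=y-1<0$, so the set is null, and (a) holds. The relaxed objective is convex, and strictly convex in the state. The optimal state and adjoint state are therefore unique, and (a) gives (b).

Define $h$ as in Lemma 6.1 and fix $0<r<1/2$. There is $b>0$ such that, whenever $v$ minimizes $h(\xi,\cdot)$ and $h_{vv}(\xi,v)\le b$,
$$h(\xi,v')\ge h(\xi,v)+b\qquad\text{for }|v'-v|\ge r. \tag{6.3}$$
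Otherwise compactness would produce a degenerate minimizer together with a second minimizer, which was excluded after (6.1).

Choose $\xi_\varepsilon$ and $v^\pm$ from Lemma 6.1 with $v^+-v^-\le r$. Then choose $0<s<(v^+-v^-)/4$ so small that:

- $h_{vv}(\xi_\varepsilon,\cdot)>0$ on both intervals $[v^\pm-2s,v^\pm+2s]$;
- $h_{vv}(\xi,\cdot)\ge b/2$ on $[\bar v(\xi)-2s,\bar v(\xi)+2s]$ whenever $h_{vv}(\xi,\bar v(\xi))>b$.

Let $E_j$ be the ball of radius $1/j$ about $\xi_\varepsilon$. For $\xi\in E_j$, let $v^*(\xi)$ be whichever of $v^\pm$ is farther from $\bar v(\xi)$, taking $v^+$ in case of a tie. We force the control into this other well by setting, on $Q$,
$$K_j(\xi)=\begin{cases}[v^*(\xi)-2s,\ v^*(\xi)+2s],&\xi\in E_j,\\ [-3,3],&\xi\notin E_j,\ h_{vv}(\xi,\bar v(\xi))\le b,\\ [\bar v(\xi)-2s,\ \bar v(\xi)+2s],&\text{otherwise.}\end{cases}$$
Notice that $\bar v(\xi)\notin K_j(\xi)$ on $E_j$.

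Let $\mu_j$ be an optimal relaxed control for the sets $K_j$. Changing $\bar v$ to $v^*$ on $E_j$ gives a competitor whose cost tends to $J(\bar v)$. By (b) and Lemma 3.1, $w_{\mu_j}\to w_{\bar v}$ uniformly. Hence $h_j=H(\cdot,w_{\mu_j},\cdot)$ tends to $h$ uniformly, together with its first two $v$-derivatives. Moreover, $\mu_j$ is concentrated on the minimizers of $h_j$ over $K_j$.

Let $j$ be large. In the second case of the definition of $K_j$, the minimizer is unique by (a). It lies in $(-2,2)$, and by (6.3) it is within $r$ of $\bar v$. In the other two cases, $h_j$ is uniformly strongly convex on $K_j(\xi)$, and its derivative at the midpoint tends uniformly to zero. The minimizer is then unique and lies within $s$ of the midpoint.

Thus $\mu_j$ is an ordinary control $v$ whose values have distance at least $s$ from the endpoints of $K_j$. It minimizes $J$ on the $L^\infty$-ball of radius $s$ about itself. On $E_j$, the values of $\bar v$ approach $\{v^-,v^+\}$, so
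$$0<\|v-\bar v\|_\infty\le3r$$
for large $j$. By (b), $v$ is not optimal.

No bound is active at $v$, so $J'(v)=0$ and $J''(v)\ge0$. The step $u=0$ therefore solves the SQP subproblem globally, with or without localization. Since $r$ was arbitrary, the proof is complete. □

*Remark.* For almost every small shift of data in $\mathcal U$, Theorems 5.4 and 6.2 apply to the same problem. The controls at which the SQP method stalls become nearly optimal as $r\to0$. By Theorem 5.4(iv), for small $r$ the method (LN), started from their states and adjoint states, converges quadratically to the optimal state and adjoint state.
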